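# Gordon's Inequality and the Sharp Phase Transition for Kronecker-Structured Random Embeddings

Claude

*Autonomous unpublished manuscript*

## Abstract

We determine how many Gaussian rank-1 tensor measurements it takes to cut an arbitrary closed convex cone in $\mathbb R^{n^d}$ down to the origin. The answer is the statistical dimension of the cone, as for an unstructured Gaussian matrix, up to an additive error of order $n^{d-1}\log^d n$. This error is optimal, including the power of the logarithm. For arbitrary non-convex sets we prove Gordon's lower bound with its exact constants and a nearly optimal additive error. As an application, we locate the phase transition of convex recovery programs under such measurements.

## 1 Introduction

Gordon's inequality identifies the number of Gaussian measurements at which a recovery problem turns from failure to success. Jiang [14] asked for an analog when the rows are rank-1 tensors. That work gave sufficient embedding dimensions for rank-1 signals, observed that the exact Gaussian analysis is blocked by the absence of a comparison lemma, and left lower bounds for general sets open. Here we develop the exact theory of the kernel of such an embedding, for arbitrary sets of tensors. We first recall the Gaussian benchmark.

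### 1.1 Escape and phase transition for Gaussian random matrix

Let $g$ be standard Gaussian in $\mathbb R^D$. The Gaussian width of a bounded set $T$ is $w(T)=\mathbb E\sup_{x\in T}\langle g,x\rangle$. The statistical dimension of a closed convex cone $K$ is $\delta(K)=\mathbb E\|\Pi_K(g)\|^2$, where $\Pi_K$ is the Euclidean projection. It satisfies $w(K\cap\mathbb S^{D-1})^2\le\delta(K)\le w(K\cap\mathbb S^{D-1})^2+1$. Given a sequence of random rows, let $S_m$ be the matrix of the first $m$ of them, and put

$$m^*(K)=\min\{m: K\cap\ker S_m=\{0\}\}.$$

**Theorem 1** (Gordon [13]; Amelunxen, Lotz, McCoy and Tropp [5]). *Suppose the entries are i.i.d. standard Gaussian. For $T\subset\mathbb S^{D-1}$ and a closed convex cone $K$, each of the following holds with probability at least $1-e^{-\eta}$:*

$$\inf_{x\in T}\|S_mx\|\ge\sqrt{m-1}-w(T)-\sqrt{2\eta},\qquad |m^*(K)-\delta(K)|\le C\sqrt{D(1+\eta)}.$$

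### 1.2 Contributions

Fix $d\ge2$, let $n\ge2$, and write $D=n^d$ and $N=n^{d-1}$. The constants $C,c>0$ depend only on $d$. For the embedding in Definition 1 we prove the following.

1. For every closed convex cone, with high probability,
$$\delta(K)-Cn^{d-1}\log^dn\ \le\ m^*(K)\ \le\ \delta(K)+Cn^{d-1}\log n.$$
No incoherence or symmetry of $K$ is assumed (Section 4). For $d=2$ the error matches the Gaussian window $\sqrt D$ up to logarithms.

2. For every $T\subset\mathbb S^{D-1}$, with high probability, $\inf_T\|S_mx\|\ge\sqrt m-w(T)-\tilde{\mathcal O}(\sqrt N)$. This rests on an exact comparison lemma for tensor rows (Section 5).

3. The lower bound in item 1 is attained up to the constant, and the other two error terms are attained up to logarithms (Section E). In particular, the worst-case distance between the threshold and the statistical dimension has order exactly $n^{d-1}\log^dn$.

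**Definition 1** (Tensor-Gaussian). *The rows of $S_m\in\mathbb R^{m\times n^d}$ are $X_i=\mathrm{vec}(v_i^1\otimes\cdots\otimes v_i^d)$, where the $v_i^j\sim\mathcal N(0,I_n)$ are independent.*

The kernel does not depend on the lengths of the factors. Statements about $m^*$ therefore cover all independent rotation-invariant factors that are almost surely nonzero.

## 2 Related Work

Most results on row-wise tensored embeddings are order-wise. They treat finite sets [2], products of cones [14], subspaces [7] and products of function classes [10]. Cai and Zhang [8] obtained the optimal order of measurements for low-rank matrices. Such bounds do not locate a threshold.

Exact thresholds for Gaussian matrices come from integral geometry [5] and the convex Gaussian min-max theorem [19], which has an extension to rows with different covariances [4]. Oymak and Tropp [18] showed that matrices with independent entries have the Gaussian threshold up to $o(D)$. Abbasi, Salehi and Hassibi [1] give asymptotic statements for dependent entries and separable penalties.

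The closest recent work concerns quadratic features. Wen et al. [23] prove a conditional Gaussian equivalence for ridge-penalized risk minimization. Misiakiewicz and Wen [17] and Koehler and Sohn [15] find the leading-order threshold for ellipsoid fitting, a problem about the semidefinite cone and symmetric rank-1 measurements. In these works the sample size is proportional to the ambient dimension. To our knowledge, no earlier result gives the optimal additive error over all cones for tensor rows, even when $d=2$.

## 3 Escape up to Constants: a Small-ball Approach

We start with what Mendelson's small-ball method (see [21]) provides.

**Lemma 1** (Escape up to constants). *Let $T\subset\mathbb S^{D-1}$ and $\eta>0$. If $m\ge C\big(w(T)^2+N(\log n+\eta)\big)$, then $T\cap\ker S_m=\emptyset$ with probability at least $1-e^{-\eta}$.*

This loses a constant factor and says nothing about failure. We will use it only after the cone has become small, when a constant factor is affordable.

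## 4 A Row-by-row Approach: Convex Cones

We reveal the rows one at a time and follow $\delta(K\cap\ker S_m)$. We show that a row lowers a statistical dimension $\delta$ by $1+\mathcal O(N/\delta)$ on average. These errors then add up as a harmonic series.

### 4.1 Preliminaries

We view a tensor $x$ as an $n\times N$ matrix, so that $\langle v\otimes y,x\rangle=\langle v,xy\rangle$. The Euclidean norm is $\|x\|$. The injective norm $\|x\|_{\rm inj}$ is the largest inner product of $x$ with a unit rank-1 tensor, and $\|x\|_*$ is its dual. For a random variable or vector, $\|Z\|_{L^r}=(\mathbb E\|Z\|^r)^{1/r}$.

We use three standard facts. First, a net argument gives $C_0=C_0(d)$ with

$$\mathbb P\big(\|g\|_{\rm inj}>C_0\sqrt n/2\big)\le e^{-n}.\tag{1}$$

Second, let $Y^1,\dots,Y^k$, $k\le d$, be independent, each standard Gaussian or uniform on $\sqrt n\,\mathbb S^{n-1}$. The generalized Khinchine inequality [2] states that, for every matrix $A$ and $r\ge2$,

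$$\|A(Y^1\otimes\cdots\otimes Y^k)\|_{L^r}\le Cr^{k/2}\|A\|_F.\tag{2}$$

Third, let $\Sigma$ be a sum of independent positive semidefinite $N\times N$ matrices of norm at most $R$, with $\mathbb E\Sigma\preceq mI$. The matrix Chernoff bounds [20] state that, for $0<\epsilon\le1$,

$$\mathbb P\big(\|\Sigma\|_{op}\ge(1+\epsilon)m\big)\le Ne^{-\epsilon^2m/(3R)},\qquad \mathbb E\|\Sigma\|_{op}\le C(m+R\log N).\tag{3}$$

A nonzero multilinear form almost surely does not vanish at Gaussian vectors. Hence $m^*(K)\le D$ almost surely, and in this section we may assume that $n$ is large in terms of $d$.

### 4.2 The effect of one measurement

Imposing one constraint moves the Gaussian tensor $g$ in a rank-1 direction. The first lemma shows that a small move reveals little about that direction, whose posterior law still concentrates like the prior.

**Lemma 2** (Posterior concentration). *There is $c_0\in(0,1/4]$ with the following property. Let $\|\zeta\|_{\rm inj}\le C_0\sqrt n$ and $0\le\beta\le c_0$. Let $y=y^2\otimes\cdots\otimes y^d$, where the factors have joint density proportional to $\exp(\frac\beta2\|\zeta y\|^2)$ on $(\mathbb S^{n-1})^{d-1}$. Then $\|\mathbb E\zeta yy^\top\|\le C$, and for every linear map $A$ on $\mathbb R^D$ and $r\ge2$,*

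$$\big\|A(\zeta yy^\top-\mathbb E\zeta yy^\top)\big\|_{L^r}\le Cr^{d/2}\|A\|_F/\sqrt N.$$

**Lemma 3** (One row removes one dimension). *Let $K$ be a closed convex cone with $\Delta:=\delta(K)/N\ge1$, and let $X$ be a Tensor-Gaussian row independent of $g$. Put*

$$H=\|\Pi_K(g)\|^2-\|\Pi_{K\cap X^\perp}(g)\|^2\ge0,\qquad\bar H=\min(H,\Delta).$$

*Then*

$$|\mathbb E\bar H-1|\le C/\Delta,\qquad\mathbb E\bar H^2\le C,\qquad\mathbb P(H>\Delta)\le C\exp(-c\Delta^{1/d}).$$

The proof never computes the projection onto $K\cap X^\perp$. It rotates the first factor of $X$ against one fiber of $g$ until the known point $\Pi_K(g)$ satisfies the new constraint. The rotation is the one in the Maurey–Pisier proof of Gaussian concentration, here with a data-dependent angle. Fluctuations of size $\Delta^{-1/2}$ occur, but they cancel in expectation.

### 4.3 Phase transition for general convex cones

**Theorem 2** (Sharp phase transition for Tensor-Gaussian). *Let $K\subset\mathbb R^{n^d}$ be a closed convex cone, $\eta>0$ and $L=\log n+\eta$. With probability at least $1-e^{-\eta}$,*

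$$\delta(K)-Cn^{d-1}L^d\ \le\ m^*(K)\ \le\ \delta(K)+Cn^{d-1}L,$$

*and, simultaneously for all $m$,*

$$\big|\delta(K\cap\ker S_m)-(\delta(K)-m)_+\big|\le Cn^{d-1}L^d.$$

**Proposition 1** (Tightness). *For large $n$ there are closed convex cones $K_-$ and $K_+$ such that, with probability tending to one as $n\to\infty$:*

1. *$\delta(K_-)\ge cN\log^dn$, but $m^*(K_-)\le N$;*
2. *$\delta(K_+)\le m/4$, but $m^*(K_+)>m$, where $m=\lfloor cN\rfloor$.*

*Remark.* Thus $m^*(K)/\delta(K)\to1$ in probability whenever $\delta(K)\gg n^{d-1}\log^dn$, and this range cannot be enlarged.

## 5 Gordon's Inequality without Convexity

### 5.1 Building blocks for the comparison

Write $X_i=v_i\otimes Y_i$ with $Y_i=v_i^2\otimes\cdots\otimes v_i^d$. Given the $Y_i$, the rows are Gaussian with highly degenerate covariances. Gordon's argument still applies if the dual variable is restricted.

**Lemma 4** (Comparison lemma). *Fix $Y_1,\dots,Y_m$. For $x\in T\subset\mathbb S^{D-1}$, let $\Lambda_x$ be a nonempty compact subset of the unit ball of $\mathbb R^m$. Suppose $T$ is countable and a bounded map $\Phi$ from $T$ to a Euclidean space satisfies*

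$$\sum_i|\lambda_i\lambda_i'|\,\|(x-x')Y_i\|^2\le\|\Phi(x)-\Phi(x')\|^2\qquad(\lambda\in\Lambda_x,\ \lambda'\in\Lambda_{x'}).$$

*Then, for $\gamma\sim\mathcal N(0,I_m)$,*

$$\mathbb E_v\inf_{x\in T}\max_{\lambda\in\Lambda_x}\langle\lambda,S_mx\rangle\ \ge\ \mathbb E_\gamma\inf_{x\in T}\max_{\lambda\in\Lambda_x}\sum_i\lambda_i\gamma_i\|xY_i\|-w(\Phi(T)).$$

The natural dual vector has $\lambda_i\propto\gamma_i\|xY_i\|$, which tilts the covariance of the $Y_i$ towards $x$. The next lemma shows that this tilt costs only $C\sqrt N$ in width.

**Lemma 5** (Cost of the tilt). *For unit $x$, let $M(x)=\mathbb E\|xY_1\|^2Y_1Y_1^\top$. Then $I\preceq M(x)\preceq CI$. There is a bounded map $\Phi$ on $\mathbb S^{D-1}$ with $w(\Phi(T))\le w(T)+C\sqrt N$ for every $T$, such that for $z=x-x'$,*

$$\tfrac12\operatorname{tr}\big[z(M(x)+M(x'))z^\top\big]\le\|\Phi(x)-\Phi(x')\|^2.$$

### 5.2 Escape for general sets

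**Theorem 3** (Gordon's inequality for Tensor-Gaussian). *Let $T\subset\mathbb S^{D-1}$, $m\ge1$, $\eta>0$ and $L=\log(mn)+\eta$. With probability at least $1-e^{-\eta}$,*

$$\inf_{x\in T}\|S_mx\|\ \ge\ \sqrt m-w(T)-Cn^{(d-1)/2}L^{4d}.$$

*Remark.* Taking $T=K_+\cap\mathbb S^{D-1}$ shows that an error $cn^{(d-1)/2}$ is necessary. The corresponding upper bound on $\sup_T\|S_mx\|$ is false. The unit rank-1 tensors have width $\mathcal O(\sqrt n)$, while a single row already gives a supremum of order $\sqrt D$ (compare [14, Section F]).

## 6 Applications

Let $f$ be a proper convex function that is finite at the signal $x\in\mathbb R^{n^d}$. Consider

$$\min_z f(z)\quad\text{subject to}\quad S_mz=S_mx.\tag{4}$$

Let $\mathcal D=\bigcup_{t>0}\{h:f(x+th)\le f(x)\}$ be the descent cone, and let $\delta$ be the statistical dimension of its closure.

**Corollary 1** (Recovery threshold). *Let $L=\log n+\eta$. If $m\ge\delta+CNL$, then $x$ is the unique solution of (4) with probability at least $1-e^{-\eta}$. If $m\le\delta-CNL^d$, this probability is at most $e^{-\eta}$.*

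Thus the Gaussian calculations in [5, 9] transfer to tensor measurements.

**Example 1.** *Let $d=2$, let $x$ have rank $r$, and let $f$ be the nuclear norm. By the width bound in [9], $3r(2n-r)+CnL$ rank-one projections suffice. At every rank, the threshold is within $CnL^2$ of the Gaussian one.*

**Example 2.** *Let $x\in\{\pm1\}^{n^d}$, for instance a product of binary factors, and let $f=\|\cdot\|_\infty$. The descent cone is an orthant, so the threshold is $n^d/2+\mathcal O(n^{d-1}L^d)$. For $f=\|\cdot\|_1$ and proportional sparsity we obtain the Donoho–Tanner curve for every support, including supports that are Cartesian products.*

## 7 Discussion

We have shown that the Gaussian threshold holds for Kronecker-structured Gaussian rows, and found the exact worst-case error. Below $n^{d-1}$ measurements our bounds are uninformative, and Proposition 1 shows that width alone does not determine the threshold there. Product sets of low complexity, as in [14], can lie in that regime. It remains open whether the logarithm in the upper bound of Theorem 2 is needed, and whether the theorem holds for Rademacher factors.

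## A Proofs for Section 3

*Proof of Lemma 1.* Rescale the factors $v_i^j$, $j\ge2$, to length $\sqrt n$. This keeps the kernel and the isotropy of the rows. Put $f_x(X)=\min(|\langle X,x\rangle|,1)$. By (2) and Paley–Zygmund, $\mathbb Ef_x\ge c$ for unit $x$.

Given the $Y_i$, the tensor $\sum_iX_i$ is Gaussian with covariance $I\otimes\Sigma$, where $\Sigma=\sum_iY_iY_i^\top$. Symmetrization, contraction, Sudakov–Fernique and (3) give

$$\mathbb E\sup_{x\in T}\sum_i\big(\mathbb Ef_x-f_x(X_i)\big)\le2\,\mathbb E\sup_{x\in T}\Big\langle\sum_iX_i,x\Big\rangle\le2w(T)\,\mathbb E\|\Sigma\|_{op}^{1/2}\le Cw(T)\sqrt m.$$

By bounded differences, $\inf_T\sum_if_x(X_i)\ge cm-Cw(T)\sqrt m-\sqrt{m\eta}>0$ with probability at least $1-e^{-\eta}$. $\square$

## B Proofs for Section 4

*Proof of Lemma 2.* We use the curvature argument for spherical spin glasses at high temperature (compare [11]). The product of spheres has Ricci curvature $n-2$. Along a unit-speed geodesic, $y'$ and $y''$ are sums of at most $d^2$ rank-1 tensors of norm at most one. The Hessian of $\frac\beta2\|\zeta y\|^2$ therefore has norm at most $C\beta\|\zeta\|_{\rm inj}^2$, which is at most $n/4$ if $c_0$ is small.

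The Bakry–Émery criterion [6] gives a log-Sobolev inequality with constant $C/n$. By [3], this implies

$$\|f-\mathbb Ef\|_{L^r}\le C\sqrt{r/n}\,\|\nabla f\|_{L^r},\qquad r\ge2.\tag{5}$$

The same holds for the conditional law of one factor $y^j$ given the others. That law is symmetric, so linear functions have mean zero. Applying (5) to each row of $B$ and using Minkowski's inequality, we get

$$\|By^j\|_{L^r}\le C\sqrt{r/n}\,\big\|\|B\|_F\big\|_{L^r}\tag{6}$$

for every matrix $B$ that depends only on the other factors.

Iterating (6) with $r=2$ gives $\mathbb Eyy^\top\preceq CI/N$. Since $\|\zeta\|^2\le N\|\zeta\|_{\rm inj}^2\le CN^2$, the first claim follows.

Now fix a tensor $h$ and let $f=\langle h,\zeta yy^\top\rangle$. Let $h_j,\zeta_j$ be the $n\times n$ matrices obtained by contracting $h,\zeta$ with all $y^l$, $l\ne j$. Then $f=\langle h_jy^j,\zeta_jy^j\rangle$ and $\|\zeta_j\|_{op}\le C_0\sqrt n$. The gradient of $f$ in $y^j$ has norm at most $\|(h_j^\top\zeta_j+\zeta_j^\top h_j)y^j\|$. Apply (6) to $y^j$ and then to the other $d-2$ factors:

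$$\|\nabla_jf\|_{L^r}\le C\sqrt r\,\big\|\|h_j\|_F\big\|_{L^r}\le C\sqrt r\,(r/n)^{(d-2)/2}\|h\|.$$

By (5), $\|f-\mathbb Ef\|_{L^r}\le Cr^{d/2}\|h\|/\sqrt N$. Apply this to the rows of $A$ and use Minkowski's inequality. $\square$

Write $Z\prec b$ if $\|Z\|_{L^r}\le Cr^Cb$ for all $r\ge2$. This relation respects sums and products. It has two further properties.

**(P1)** If $Z\prec n^C$ and $\mathbb P(E)\le e^{-n}$, then $Z\mathbf 1_E\prec1$. Indeed, $e^{-n/(2r)}\le C_k(r/n)^k$ for each $k$.

**(P2)** If $Z_s\prec b$ uniformly in $s$ and $\theta\prec b'$, then $\int_0^\theta Z_s\,ds\prec bb'$. Indeed, the $L^r$ norm of the integral is at most $\int\|Z_s\|_{L^{2r}}\mathbb P(|\theta|\ge|s|)^{1/(2r)}ds$. The probability factor is at most $\min(1,\|\theta\|_{L^{4r}}^2/s^2)$.

*Proof of Lemma 3.* We may assume that $\Delta$ is large, since the claims are trivial otherwise. Write $\delta=\delta(K)$, and note that $\Delta\le n\le\delta$.

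We may also assume that $K$ is polyhedral. In general, take polyhedral cones decreasing to $K$. The corresponding $H$ converge pointwise, the $\Delta$ converge, and all three claims pass to the limit.

Put $\Pi=\Pi_K$ and

$$\psi(g)=\tfrac12\|\Pi(g)\|^2=\max_{x\in K}\ \langle g,x\rangle-\tfrac12\|x\|^2.$$

Then $\psi$ is convex, $\nabla\psi=\Pi$, and $\langle\Pi(g),g\rangle=\|\Pi(g)\|^2$. The derivative $P(g)$ of $\Pi$ exists almost everywhere and is the orthogonal projection onto the span of a face. Given $V=\operatorname{tr}P(g)$, the variable $\|\Pi(g)\|^2$ is $\chi^2_V$ [16]. In particular $\mathbb EV=\delta$. Gaussian concentration for $\|\Pi(g)\|$ and for $\chi_V$ gives

$$\|\Pi(g)\|^2-\delta\prec\sqrt\delta,\qquad\mathbb P\big(|\sqrt V-\sqrt\delta|>s+2\big)\le4e^{-s^2/8}.\tag{7}$$

**Step 1: a measure-preserving flow.** After rescaling, $X=vy^\top$, where $v\sim\mathcal N(0,I_n)$ and $y$ is a product of independent uniform unit vectors. Let $\omega=(g,v,y)$ and $a=gy$. Given $y$, the variables $a$, $v$ and $g-ay^\top$ are independent, and $a$ is standard Gaussian. Define $\tau_s\omega=(g_s,v_s,y)$ by

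$$a_s=a\cos s+v\sin s,\qquad v_s=v\cos s-a\sin s,\qquad g_s=g+(a_s-a)y^\top.$$

This is a $2\pi$-periodic flow that preserves the law of $\omega$. A dot denotes differentiation along it. Put

$$p=\Pi(g)y,\qquad u=\langle p,v\rangle,\qquad q=\langle p,a\rangle.$$

These functions are Lipschitz along orbits. With $P=P(g)$, almost surely,

$$\dot\psi=u,\qquad\dot u=\|P(vy^\top)\|^2-q,\qquad\dot q=u+\langle vy^\top,P(gyy^\top)\rangle.$$

**Step 2: sizes.** Condition on $g$ and apply (2) and (7). This gives $u\prec\sqrt\Delta$ and $\|P(vy^\top)\|\prec\sqrt\Delta$. More precisely,

$$\|u\|_{L^r}\le Cr^{d/2}\sqrt\Delta\qquad(2\le r\le\delta).\tag{8}$$

We have $q=\langle\Pi(g),gyy^\top\rangle$ and $\mathbb E_yq=\|\Pi(g)\|^2/N$. Apply Lemma 2 with $\beta=0$ and $\zeta=g$, first with $A=\langle\Pi(g),\cdot\rangle$ and then with $A=P$. The exceptional event in (1) is handled by (P1). We obtain $q-\Delta\prec\sqrt\Delta$ and $\|P(gyy^\top)\|\prec\sqrt\Delta$. Since $v$ is independent of $(g,y)$, it follows that

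$$\dot u\prec\Delta,\qquad\dot q\prec\sqrt\Delta.$$

Define

$$z=\frac u{\max(q,\Delta/2)},\qquad\varphi=\arctan z,\qquad\kappa=\sec\varphi-1,\qquad J=1+\dot\varphi.$$

Then $z,\varphi\prec\Delta^{-1/2}$ and $0\le\kappa\le z^2/2\prec\Delta^{-1}$. Also $J\prec1$, because $|\dot\varphi|\le2|\dot u|/\Delta+4|u\dot q|/\Delta^2$.

Let $\mathcal B=\{q<\Delta/2\}\cup\{\kappa>c_0/2\}$. On $\mathcal B$, either $q<\Delta/2$ or $|u|>c\Delta$. Except with probability $Ce^{-c\Delta}$, we have $\|g\|_{\rm inj}\le C_0\sqrt n$ and $|\|\Pi(g)\|^2-\delta|\le\delta/4$. Markov's inequality with $r=c\Delta^{1/d}$, applied to (8) and to the bound of Lemma 2 for $q$, yields

$$\mathbb P(\mathcal B)\le C\exp(-c\Delta^{1/d}).\tag{9}$$

**Step 3: change of variables.** Put $\omega'=\tau_{\varphi(\omega)}\omega$. On each orbit, the map $s\mapsto s+\varphi(\tau_s\omega)$ is Lipschitz, has derivative $J(\tau_s\omega)$, and gains exactly $2\pi$ over a period. The signed substitution formula does not require monotonicity. Applying it on each orbit and averaging over $\omega$ gives

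$$\mathbb Eh(\omega)=\mathbb E[h(\omega')J(\omega)]\tag{10}$$

for bounded Borel $h$, and also for $h=\psi$. In the same way, $\mathbb E\dot h=0$ whenever $h$ is Lipschitz along orbits and $\dot h$ is integrable.

**Step 4: the constrained problem at $\omega'$.** Let $F=\psi-H/2$. Thus $F(\omega')$ is the maximum of $\langle g_\varphi,x\rangle-\frac12\|x\|^2$ over $x\in K$ with $\langle v_\varphi,xy\rangle=0$.

Suppose $q\ge\Delta/2$. Then $\langle v_\varphi,p\rangle=u\cos\varphi-q\sin\varphi=0$, so $\Pi(g)$ is feasible. Hence

$$F(\omega')\ge\psi(g)+\langle p,a_\varphi-a\rangle=\psi(g)+q\kappa.$$

Conversely, subtracting $\tan\varphi\cdot v_\varphi y^\top$ from $g_\varphi$ does not change the objective on the feasible set. Since $a_\varphi-v_\varphi\tan\varphi=a\sec\varphi$, dropping the constraint gives

$$F(\omega')\le\psi(g+\kappa ay^\top)=\psi(g)+q\kappa+R(\kappa),$$

where $R(t):=\psi(g+tay^\top)-\psi(g)-tq$. Set $\alpha=2(\psi(g_\varphi)-\psi(g)-q\kappa)$. We have shown that

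$$\alpha-2R(\kappa)\le H(\omega')\le\alpha\qquad\text{off }\mathcal B.\tag{11}$$

Since $\psi(g_\varphi)-\psi(g)=\int_0^\varphi u(\tau_s\omega)\,ds$, property (P2) gives $\alpha\prec1$.

**Step 5: the remainder.** Fix $t\in[0,c_0/2]$ and let $\zeta=g+tay^\top$. Given $y$, the density of $\zeta$ with respect to standard Gaussian measure is

$$(1+t)^{-n}\exp\big(\tfrac\beta2\|\zeta y\|^2\big),\qquad\beta=1-(1+t)^{-2}\le c_0.$$

The law of $y$ given $\zeta$ is therefore the one in Lemma 2. The density has $L^2$ norm at most $2^{n/4}$, so Cauchy–Schwarz, (7) and $n\le\delta$ give $\operatorname{tr}P(\zeta)\prec\delta$. Moreover $\|\zeta\|_{\rm inj}\le2\|g\|_{\rm inj}$ and $\zeta y=(1+t)a$. Lemma 2 with $A=P(\zeta)$, together with (1) and (P1), yields

$$R''(t)=\|P(\zeta)(ay^\top)\|^2\le\|P(\zeta)(\zeta yy^\top)\|^2\prec\Delta.$$

As $R(0)=R'(0)=0$, we have $0\le R(\kappa)\le\kappa\int_0^\kappa R''(t)\,dt$. By (P2),

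$$R(\kappa)\mathbf 1_{\mathcal B^c}\prec\Delta^{-1}.\tag{12}$$

**Step 6: the main term.** Let $k(\varphi)=\int_0^\varphi(\sec s-1)\,ds$. Use (10) for $\psi$, and the fact that the derivatives of $\psi\varphi$ and $qk(\varphi)$ have mean zero. This gives

$$\mathbb E\alpha J=2\,\mathbb E\big[u\varphi-q\kappa+\dot q\,k(\varphi)\big].$$

Now $\varphi=z+\mathcal O(|z|^3)$, $\kappa=z^2/2+\mathcal O(z^4)$ and $|k(\varphi)|\le|z|^3$. By Step 2, $\mathbb E\alpha J=\mathbb E[2uz-qz^2]+\mathcal O(1/\Delta)$.

Put $\chi=q/\Delta-1\prec\Delta^{-1/2}$. Checking $\chi\ge-1/2$ and $\chi<-1/2$ separately shows that

$$2uz-qz^2=\frac{u^2}\Delta\big(1-\chi+\mathcal O(\chi^2)\big).$$

Since $\mathbb E_vu^2=\|p\|^2$ and $\mathbb E\|p\|^2=\Delta$, we obtain

$$\mathbb E\alpha J=2-\Delta^{-2}\,\mathbb E\|p\|^2q+\mathcal O(1/\Delta).\tag{13}$$

The Jacobian of $p$ with respect to $a$ is $P_y:b\mapsto P(by^\top)y$, and $0\preceq P_y\preceq I$. Gaussian integration by parts in $a$ gives

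$$\mathbb E\|p\|^2q=\mathbb E\|p\|^2\operatorname{tr}P_y+2\,\mathbb E\langle p,P_yp\rangle=\mathbb E\|p\|^2\operatorname{tr}P_y+\mathcal O(\Delta).$$

Given $g$, both $\|p\|^2$ and $\operatorname{tr}P_y$ are nonnegative quadratic forms in each factor of $y$. Their means are $\|\Pi(g)\|^2/N$ and $V/N$, and the second form is bounded by $n$. For a uniform unit vector $\theta$ and positive semidefinite $A,A'$,

$$\big|\operatorname{Cov}(\theta^\top A\theta,\theta^\top A'\theta)\big|=\frac{2\,|\operatorname{tr}AA'-\operatorname{tr}A\operatorname{tr}A'/n|}{n(n+2)}\le\frac{2\|A'\|_{op}}n\,\mathbb E\theta^\top A\theta.$$

Reveal $y^2,\dots,y^d$ in turn and apply this to each pair of martingale differences. The covariance of the two forms, given $g$, is at most $2d\|\Pi(g)\|^2/N$ in absolute value. Finally, $\mathbb E\|\Pi(g)\|^2V=\mathbb EV^2=\delta^2+\mathcal O(\delta)$ by (7). Thus $\mathbb E\|p\|^2q=\Delta^2+\mathcal O(\Delta)$, and (13) becomes

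$$\mathbb E\alpha J=1+\mathcal O(1/\Delta).$$

**Step 7: conclusion.** By (9), (11) and (12),

$$|\bar H(\omega')-\alpha|\le2R(\kappa)\mathbf 1_{\mathcal B^c}+\alpha^2/\Delta+(\Delta+|\alpha|)\mathbf 1_{\mathcal B}\prec\Delta^{-1}.$$

The first two claims follow from (10) with $h=\bar H$ and $h=\bar H^2$.

Off $\mathcal B$, we have $H(\omega')\le\alpha\le2\int_{-\pi/2}^{\pi/2}|u(\tau_s\omega)|\,ds$. By (8) and Markov's inequality, the last quantity exceeds $\Delta$ with probability at most $C\exp(-c\Delta^{1/d})$. By (10) and Cauchy–Schwarz,

$$\mathbb P(H>\Delta)\le\|J\|_{L^2}\,\mathbb P(H(\omega')>\Delta)^{1/2}.$$

Together with (9), this proves the third claim. $\square$

*Proof of Theorem 2.* Let $K_k=K\cap\ker S_k$ and $\delta_k=\delta(K_k)$. Define $H_k,\bar H_k$ as in Lemma 3 for the cone $K_{k-1}$ and the row $X_k$. Put

$$\xi_k=\mathbb E_gH_k=\delta_{k-1}-\delta_k,\qquad\bar\xi_k=\mathbb E_g\bar H_k\in[0,\min(\xi_k,n)].$$

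Let $\sigma\le D$ be the first $k\ge0$ with $\delta_k<C_1NL$. For $k\le\sigma$, Lemma 3 shows that, given the earlier rows, $\bar\xi_k$ has variance at most $C$ and mean within $\varepsilon_k:=CN/\delta_{k-1}$ of one.

Consider the martingale formed by the centered $\bar\xi_k$, stopped at $\sigma$. By Freedman's inequality, with probability at least $1-e^{-\eta}/3$, its absolute value never exceeds

$$C(\sqrt{DL}+nL)\le C_2NL.$$

Here $C_2$ does not depend on $C_1$. Choose $C_1\ge2C_2$ so large that $\varepsilon_k\le1/2$ for $k\le\sigma$. On this event, for $i<\sigma$,

$$\delta_i\ge\sum_{i<k\le\sigma}\bar\xi_k\ge\frac{\sigma-i}2-2C_2NL\ge\frac{\sigma-i}2-\delta_i.$$

Hence $\delta_i\ge(\sigma-i)/4$, and $\sum_{k\le\sigma}\varepsilon_k\le CN\log D$. It follows that

$$\Big|\sum_{k\le j}\bar\xi_k-j\Big|\le CNL\qquad(j\le\sigma).\tag{14}$$

In particular $\sigma\le\delta(K)+CNL$. The rows after the stopping time $\sigma$ are independent of $K_\sigma$, and $\delta(K_\sigma)<C_1NL$. By Lemma 1, $m^*(K)\le\sigma+CNL$ except with probability $e^{-\eta}/3$. This proves the upper bound.

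Let $\sigma'\le\sigma$ be the first $k\ge0$ with $\delta_k<C_3NL^d$, where $C_3$ is large. For $k\le\sigma'$, use $H_k\le\|g\|^2$, Cauchy–Schwarz and the tail bound in Lemma 3. The conditional mean of $\xi_k-\bar\xi_k$ is then at most

$$CD\exp(-cC_3^{1/d}L)\le e^{-\eta}/(3D).$$

By Markov's inequality, $\sum_{k\le\sigma'}(\xi_k-\bar\xi_k)\le1$ except with probability $e^{-\eta}/3$. With (14), this gives $|\delta_j-(\delta(K)-j)|\le CNL$ for $j\le\sigma'$. Taking $j=\sigma'$ yields

$$m^*(K)\ge\sigma'\ge\delta(K)-CNL^d.$$

For $j\ge\sigma'$, both $\delta_j$ and $(\delta(K)-j)_+$ lie in $[0,CNL^d]$. This proves the last assertion. $\square$

## C Proofs for Section 5

*Proof of Lemma 4.* Gordon's theorem [12] concerns finite centered Gaussian arrays $U_{x,\lambda}$ and $W_{x,\lambda}$. Suppose their increments have equal variances between indices with the same $x$, and that those of $U$ are no larger between indices with different $x$. Then $\mathbb E\min_x\max_\lambda U\ge\mathbb E\min_x\max_\lambda W$.

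With $g'$ an independent standard Gaussian vector, take

$$U_{x,\lambda}=\sum_i\lambda_i\langle v_i,xY_i\rangle,\qquad W_{x,\lambda}=\sum_i\lambda_i\gamma_i\|xY_i\|-\langle g',\Phi(x)\rangle.$$

For $a=xY_i$ and $a'=x'Y_i$,

$$\|\lambda_ia-\lambda_i'a'\|^2-\big(\lambda_i\|a\|-\lambda_i'\|a'\|\big)^2=2\lambda_i\lambda_i'\big(\|a\|\|a'\|-\langle a,a'\rangle\big).$$

This vanishes if $x=x'$, and it is always at most $|\lambda_i\lambda_i'|\|a-a'\|^2$. Summing over $i$ verifies both conditions. The lemma follows for finite index sets. The general case follows by exhausting first the $\Lambda_x$ and then $T$. $\square$

*Proof of Lemma 5.* Write $Y=v^2\otimes\cdots\otimes v^d$. For nonempty $E\subset\{2,\dots,d\}$, let $x_{(E)}$ be the flattening of $x$ whose columns are indexed by the modes in $E$. Both of its dimensions are at most $N$. We claim that

$$0\le\operatorname{Cov}(\|xY\|^2,\|zY\|^2)\le2^d\sum_E\|x_{(E)}z_{(E)}^\top\|_F^2.\tag{15}$$

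Contract $x$ with $v^2,\dots,v^{j-1}$, and let $x_j$ be the flattening of the result with mode $j$ as columns. Define $z_j$ likewise. Revealing the factors in order shows that the covariance equals $2\sum_j\mathbb E\|x_jz_j^\top\|_F^2$.

Each entry of $x_jz_j^\top$ has the form $\langle Q,\bigotimes_{l=2}^{j-1}(I+Z_l)\rangle$, where $Z_l=v^l(v^l)^\top-I$. The $Z_l$ are independent and centered, and $\mathbb E\langle Z_l,A\rangle^2\le2\|A\|_F^2$. Expanding the product gives orthogonal terms. The entry therefore has second moment at most $\sum_G2^{|G|}\|Q_G\|_F^2$, where $Q_G$ is the partial trace of $Q$ that keeps the modes in $G\subset\{2,\dots,j-1\}$. Summing $\|Q_G\|_F^2$ over the entries gives $\|x_{(E)}z_{(E)}^\top\|_F^2$ with $E=\{2,\dots,j\}\setminus G$. Each $E$ arises once, which proves (15).

For unit $x$ we have $\operatorname{tr}[zM(x)z^\top]=\|z\|^2+\operatorname{Cov}(\|xY\|^2,\|zY\|^2)$. Hence $I\preceq M(x)\preceq CI$.

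We next use the noncommutative Mazur map $\mu(A)=A(A^\top A)^{1/2}$. For $Z=A-B$,

$$\|AZ^\top\|_F^2+\|BZ^\top\|_F^2\le8\|\mu(A)-\mu(B)\|_F^2.\tag{16}$$

To see this, pass to the symmetric dilation $\hat A=\begin{pmatrix}0&A\\A^\top&0\end{pmatrix}$, for which $\widehat{\mu(A)}=\hat A|\hat A|$. Let $(a_i,e_i)$ and $(b_j,f_j)$ be the eigenpairs of $\hat A$ and $\hat B$. Since $\big|a|a|-b|b|\big|\ge\frac12(|a|+|b|)|a-b|$,

$$2\|\mu(A)-\mu(B)\|_F^2\ge\frac14\sum_{i,j}(a_i^2+b_j^2)(a_i-b_j)^2\langle e_i,f_j\rangle^2=\frac14\big(\|\hat A\hat Z\|_F^2+\|\hat Z\hat B\|_F^2\big).$$

The upper left blocks of $\hat A\hat Z$ and $\hat Z\hat B$ are $AZ^\top$ and $ZB^\top$, so (16) follows.

Let $\Phi(x)=\big(x,(2^{d/2+1}\mu(x_{(E)}))_E\big)$. The required inequality follows from (15) and (16). Each $\mu(x_{(E)})$ has nuclear norm $\|x\|^2=1$. A Gaussian matrix of its shape has expected operator norm at most $2\sqrt N$. Thus $w(\Phi(T))\le w(T)+C\sqrt N$. $\square$

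*Proof of Theorem 3.* We may take $T$ countable. Define

$$\Lambda_x=\Big\{\lambda:\ \|\lambda\|\le1,\ \sum_i\lambda_i^2Y_iY_i^\top\preceq M(x)\Big\}.$$

Since $|\lambda_i\lambda_i'|\le(\lambda_i^2+\lambda_i'^2)/2$, the map $\Phi$ of Lemma 5 satisfies the hypothesis of Lemma 4. It remains to construct good dual vectors.

Let $B=C_4L^{d-1}$ and $\epsilon=C_5B^3\sqrt{NL/m}$, with $C_4,C_5$ large. We may assume $B\epsilon\le1$, as the claim is trivial otherwise. Put

$$h(t)=\min(t^2,B),\qquad\beta_i=\gamma_i\mathbf 1\{\gamma_i^2\le B,\ \|Y_i\|^2\le BN\}.$$

With probability at least $1-e^{-3L}$, all unit $b,b'\in\mathbb R^N$ satisfy

$$\frac1m\sum_i\beta_i^2h(\langle b,Y_i\rangle)\ge1-\epsilon,\qquad\frac1m\sum_i\beta_i^2\langle b,Y_i\rangle^2\le1+\epsilon,\tag{17}$$

$$\frac1m\sum_i\beta_i^2h(\langle b,Y_i\rangle)h(\langle b',Y_i\rangle)\le\mathbb E\langle b,Y\rangle^2\langle b',Y\rangle^2+\epsilon.\tag{18}$$

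The second inequality in (17) is (3) with $R=B^2N$. In the other two, the summands lie in $[0,B^3]$ and are $2B^3\sqrt N$-Lipschitz in each of $b,b'$. By (2), the truncations lower the mean in the first inequality by at most $1/m$. Both inequalities therefore follow from Hoeffding's inequality on an $m^{-1/2}$-net, which has at most $(3\sqrt m)^N$ points.

By (17), the average of $\beta_i^2\big(\langle b',Y_i\rangle^2-h(\langle b',Y_i\rangle)\big)$ is at most $2\epsilon$. So (18) remains true with $\langle b',Y_i\rangle^2$ in place of $h(\langle b',Y_i\rangle)$ and $3B\epsilon$ in place of $\epsilon$.

Given $x\in T$, diagonalize $x^\top x=\sum_k\pi_kb_kb_k^\top$, where $\sum_k\pi_k=1$. Define $s_i\ge0$ by

$$s_i^2=\sum_k\pi_kh(\langle b_k,Y_i\rangle)\le\|xY_i\|^2.$$

Averaging the preceding bounds with the weights $\pi_k$ gives

$$\Big|\frac1m\sum_i\beta_i^2s_i^2-1\Big|\le\epsilon,\qquad\frac1m\sum_i\beta_i^2s_i^2Y_iY_i^\top\preceq M(x)+3B\epsilon I\preceq(1+3B\epsilon)M(x).$$

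Hence $\lambda_i=\beta_is_i/\sqrt{m(1+3B\epsilon)}$ defines an element of $\Lambda_x$, and

$$\sum_i\lambda_i\gamma_i\|xY_i\|\ge\frac{\sqrt m(1-\epsilon)}{\sqrt{1+3B\epsilon}}\ge\sqrt m(1-3B\epsilon).$$

By Markov's inequality, outside an event of $(Y_i)$ of probability $me^{-3L}\le e^{-\eta}/2$, the bounds (17) and (18) fail with conditional probability at most $1/m$. The auxiliary maximum is always nonnegative, because $0\in\Lambda_x$. For such $(Y_i)$, Lemma 4 shows that $G=\inf_x\max_{\lambda\in\Lambda_x}\langle\lambda,S_mx\rangle$ satisfies

$$\mathbb E_vG\ge\sqrt m-w(T)-3B\epsilon\sqrt m-1-C\sqrt N.$$

Since $M(x)\preceq CI$, the function $G$ is $C$-Lipschitz in $(v_i)$. Finally $G\le\inf_T\|S_mx\|$ and $B\epsilon\sqrt m\le C\sqrt NL^{4d}$. Gaussian concentration completes the proof. $\square$

## D Additional Details for Section 6

*Proof of Corollary 1.* The point $x$ is the unique solution of (4) exactly when $\mathcal D\cap\ker S_m=\{0\}$. For success, apply Theorem 2 to the closure of $\mathcal D$.

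For failure, take an increasing sequence of finitely generated cones whose union is a dense subset of $\mathcal D$. These cones are closed, and their statistical dimensions converge to $\delta$. Apply Theorem 2 to one with statistical dimension at least $\delta-1$. $\square$

## E Tightness of the Error Terms

*Proof of Proposition 1.* Let $e=e_1\otimes\cdots\otimes e_1$.

**An early transition.** Put $\rho=(\frac12\log n)^{d/2}$ and

$$K_-=\big\{te+z:\ z\perp e,\ \|z\|_{\rm inj}\le t\rho/\sqrt D\big\}.$$

Normalize a row to $X=\theta^1\otimes\cdots\otimes\theta^d$ with unit factors. Suppose $n\langle\theta^j,e_1\rangle^2>\frac12\log n$ for all $j$. Then every nonzero $te+z\in K_-$ satisfies

$$|\langle X,te\rangle|>t\rho/\sqrt D\ge|\langle X,z\rangle|,$$

so this row alone reduces $K_-$ to the origin. The event has probability $D^{-1/4-o(1)}$. Since $N\ge\sqrt D$, it occurs among the first $N$ rows with probability tending to one.

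Now let $g_\perp$ be the component of $g$ orthogonal to $e$. With probability at least $1/3$, we have $\langle g,e\rangle\ge0$, $\|g_\perp\|_{\rm inj}\le C_0\sqrt n$ and $D/2\le\|g_\perp\|^2\le2D$. Then $x=C_0\sqrt{nD}\,e/\rho+g_\perp$ lies in $K_-$, and

$$\|\Pi_{K_-}(g)\|^2\ge\frac{\langle g,x\rangle^2}{\|x\|^2}\ge\frac{D^2/4}{C_0^2nD/\rho^2+2D}\ge c\rho^2N.$$

Hence $\delta(K_-)\ge cN\log^dn$.

**A late transition.** Let $U=(e_1^\perp)^{\otimes d}$, which has dimension $D'=(n-1)^d$. Put $m=\lfloor cN\rfloor$, $\rho'=4m/\sqrt{D'}$ and

$$K_+=\big\{te+z:\ z\in U,\ \|z\|_*\le t\rho'\big\}.$$

A unit vector of $K_+$ has $0\le t\le1$, so $\|\Pi_{K_+}(g)\|\le|\langle g,e\rangle|+\rho'\|g\|_{\rm inj}$. Thus $\delta(K_+)\le2+Cm^2/N\le m/4$ if $c$ is small and $n$ is large.

Rescale the rows so that their projections $X_i'$ onto $U$ have norm $\sqrt{D'}$. These projections are independent and isotropic in $U$. For such vectors, [22, Theorem 5.62] bounds the Gram matrix $\Gamma$ by

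$$\mathbb E\|\Gamma/D'-I\|_{op}\le C\sqrt{\frac{\nu\log m}{D'}},\qquad\nu=\frac1{D'}\,\mathbb E\max_i\sum_{k\ne i}\langle X_i',X_k'\rangle^2.$$

By (2), $\nu\le Cm\log^dn$. So $\Gamma\succeq D'I/2$ with probability tending to one.

The independent variables $b_i=\langle X_i,e\rangle$ have second moment $1+o(1)$ and bounded fourth moment. Hence $\|b\|\le2\sqrt m$ with probability tending to one. On both events, $z=-\sum_i(\Gamma^{-1}b)_iX_i'$ satisfies $S_m(e+z)=0$. Each $X_i'$ has rank one, so

$$\|z\|_*\le\sqrt{D'm}\,\|\Gamma^{-1}b\|\le\rho'.$$

Therefore $e+z$ is a nonzero element of $K_+\cap\ker S_m$, and $m^*(K_+)>m$. $\square$
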